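# The Minimum Reward for Threshold Collaboration: Checksum Mechanisms Are Asymptotically Optimal at Integer Odds

Claude

*Autonomous unpublished manuscript*

**Abstract**—A master needs at least $n_0$ of $N$ users to collaborate. The users have independent private costs in $[0,1]$, and the total reward may never exceed a budget $R$. We ask how small $R$ can be if a dominant-strategy mechanism is to reach the threshold with probability $s$. We give a lower bound through a linear program, and we match it whenever $s=1/m$ or $s=1-1/m$ for an integer $m\ge 2$. For fixed $m$, the bounds agree up to $O(\sqrt{N\log N})$ in the budget and the threshold, and $1/N$ in the probability. The matching mechanism is deterministic. It prices each user by a checksum of the other users' reports, and it pays for work even when the threshold is missed.

Suppose further that costs are i.i.d. with a continuous, strictly increasing distribution function, and that $n_0/N$ tends to a limit in $(0,1)$. Schemes that pay only on success then need the posted-price budget for every fixed $s>0$. Checksum mechanisms save an amount linear in $N$ for every fixed $s<1$, and as $s\to0$ their budget approaches the bare cost of the cheapest users. For uniform costs and $s=1/2$, the optimal saving is asymptotically one quarter. Some restriction on $s$ is necessary: for two-point costs, the lower bound is unattainable at every $s\in(1/2,2/3)$.

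**Index Terms**—Data acquisition, threshold revenue, budget feasibility, mechanism design, dominant strategies

## 1 Introduction

Many smartphone services are useful only after enough people contribute data. A traffic map with too few reporting drivers, for example, has little value. The operator of such a service, called the *master*, must recruit a threshold number of users without knowing what participation costs them.

Duan *et al.* [1] model this situation as a two-stage game. The master announces a total reward $R$, and the collaborators divide it equally if there are at least $n_0$ of them. Their analysis gives the success probability produced by this particular rule. It leaves open the underlying design question: over all mechanisms, what is the least total reward that produces a given success probability?

There is a natural guess. In a large population one user has almost no effect on the probability of success. A cheap user can therefore imitate the most expensive collaborator, and it seems that every collaborator must receive the market-clearing price.

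This guess is right when rewards are paid only on success, and wrong in general. A user can have no effect on the *probability* of success while having a decisive effect on each *realization*. The master can use this to pay part of the information rents in the realizations where the collaboration fails and his budget would otherwise be idle. He needs neither randomization nor any weakening of dominant strategies.

The paper makes four contributions.

- *A formula for the minimum reward:* For arbitrary independent costs in $[0,1]$, Theorem 1 bounds the budget of every truthful mechanism from below. The bound is a linear program over each user's cost, price and outcome. The cost must be independent of the price and independent of the outcome, but need not be independent of the pair.

- *A checksum mechanism that attains it:* Theorem 1 also matches the bound, up to lower-order terms in the budget, threshold and probability, when $s=1/m$ or $s=1-1/m$. We call these probabilities *integer odds*.

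- *The value of rewarding effort after a failure:* For large populations with i.i.d. atomless costs of full support and a proportional threshold, Theorems 2 and 3 give a linear saving over every scheme that pays only on success. This includes both reward models of [1] under private costs. Theorem 4 gives closed forms for uniform costs.

- *A limit of the formula:* Proposition 1 shows that the lower bound can miss the optimum by a linear amount for every $s\in(1/2,2/3)$. Away from integer odds we bound the minimum reward on both sides, but do not determine it.

### 1.1 Related Work

Reward mechanisms for smartphone sensing appear in [1] and in Yang *et al.* [2]. Singer [3] introduced truthful procurement under a hard budget. He showed that complementarities can rule out any bounded worst-case approximation. Our objective is complementary, and we evaluate it under a prior.

The closest Bayesian results concern additive objectives. Ensthaler and Giebe [4] treat a budget that holds in expectation. Balkanski and Hartline [5] show that posted prices are asymptotically optimal under a hard budget. Eden *et al.* [6] give approximations for the buyer's utility. Jarman and Meisner [7] study deterministic dominant-strategy mechanisms under a hard budget and relate them to clock auctions. Belloni *et al.* [8] find a gap between interim and ex post incentive constraints in budgeted procurement, and solve the ex post problem for two suppliers. To our knowledge, the optimal trade-off between a hard budget and the probability of reaching a threshold has not been determined before.

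Several of our tools are borrowed. We use Myerson's characterization of incentives [9]. The fact that most of many independent agents have little influence on a common outcome goes back to Mailath and Postlewaite [10] and Al-Najjar and Smorodinsky [11]. Theorem 2 is a benchmark that follows their reasoning, together with a rearrangement of payments in the spirit of Eső and Futó [12].

Modular sums are a folklore strategy in hat-guessing games. Aggarwal *et al.* [13] connected such games to auctions, and Walsh [14] uses modular sums in social choice, in both cases to remove randomness. Our rounding step uses systematic sampling [15].

## 2 Collaborations under a Hard Budget

### 2.1 System Model

User $i\in\{1,\dots,N\}$ privately knows his cost $C_i\in[0,1]$. The costs are independent, and the master knows their distribution functions $F_i$. A user's payoff is his payment, minus his cost if he collaborates. The collaboration *succeeds* if at least $n_0$ users collaborate. This is the asymmetrically incomplete information scenario of [1], except that the distributions may differ.

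Prices lie in $\mathcal P=\{-1\}\cup[0,1]$, where $-1$ means no offer. A user with cost $c$ who faces price $t$ receives

$$w(c,t)=t\,\mathbf 1_{\{c\le t\}}.$$

This function takes values in $[0,1]$ and is nondecreasing in $t$.

**Definition 1 (Truthful Mechanism).** The master draws a seed $\omega$ independently of the costs and collects reports $c_1,\dots,c_N$. He offers user $i$ a measurable price $T_i=T_i(c_{-i},\omega)\in\mathcal P$. The user collaborates if and only if $c_i\le T_i$, and is paid $w(c_i,T_i)$. The mechanism has *budget* $R$ if $\sum_i w(c_i,T_i)\le R$ for all reports and all seeds. It is *deterministic* if the seed is constant.

This is the usual class of universally truthful mechanisms. Indeed, a deterministic mechanism that is dominant-strategy truthful and individually rational selects a user according to a cutoff that depends only on the other reports. It pays a selected user at least that cutoff, and pays the others at least zero [9], [3].

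As in [1], an indifferent user collaborates. Other tie rules give nothing more. If a mechanism rejects a user at his cutoff, lower that cutoff by $\varepsilon$, withdrawing the offer if it becomes negative. The budget still holds, and the success probability is recovered as $\varepsilon\to0$.

Let $R^*(n_0,q)$ be the infimum of the budgets of truthful mechanisms that succeed with probability at least $q$.

### 2.2 A Motivating Example

Let the costs be uniform on $[0,1]$, and let $n_0=N$. An equal split of $R$ attracts everyone with probability at most $(R/N)^N$. Any constant success probability thus requires $R=N-O(1)$.

Now call a report *high* if it exceeds $1/2$. Offer a user the price $1$ if the number of *other* high reports is odd, and the price $1/2$ otherwise.

- If the total number of high reports is even, high users are offered $1$ and low users $1/2$. Everyone collaborates, and the master pays about $3N/4$.
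- If the total is odd, the offers are reversed. Only low users collaborate, and the master pays about $N/2$.

The collaboration succeeds with probability $1/2$ on a budget of about $3N/4$. Section 2.4 adds a safeguard for atypical reports.

### 2.3 The Minimum Reward

In the example, a user's cost is independent of his price and also independent of the outcome. Given success, however, his price follows his cost. The next definition isolates this structure.

**Definition 2 (Admissible Triple).** Let $s\in(0,1)$. A random triple $(C,T,Z)\in[0,1]\times\mathcal P\times\{0,1\}$ is *$(F,s)$-admissible* if

1. $C$ has distribution $F$, and $P(Z=1)=s$;
2. $C$ is independent of $T$;
3. $C$ is independent of $Z$.

Its participation rate and conditional payments are

$$a=P(C\le T\mid Z=1),\qquad b^z=\mathbb E[w(C,T)\mid Z=z],\quad z\in\{0,1\}.$$

For real $k\le N$, define

$$\Lambda(k,s)=\inf\Big\{\max\Big(\sum_i b_i^0,\ \sum_i b_i^1\Big):\ \sum_i a_i\ge k\Big\},\tag{1}$$

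where the infimum ranges over one $(F_i,s)$-admissible triple for each user.

Since $F_i$ and $s$ are fixed, (1) is a linear program in the laws of the triples. If the supports are finite, each price can be rounded down to a support point or to $-1$. The program then has $O(\sum_i|\operatorname{supp}F_i|^2)$ variables.

**Theorem 1 (Minimum Reward).** *Let the costs be independent in $[0,1]$, and let $0<\delta<s<1$.*

*(a) With $D=(\sqrt N+2\delta N)/\min(s,1-s)$,*

$$R^*(n_0,s-\delta)\ \ge\ \Lambda(n_0-D,s)-D.$$

*(b) Suppose that $s=1/m$ or $s=1-1/m$ for an integer $m\ge2$. With $D'=\sqrt{(N/2)\ln(2m/\delta)}$, some deterministic truthful mechanism succeeds with probability at least $s-\delta$ and has budget*

$$\Lambda\big(\min(N,n_0+D'),s\big)+D'+2.$$

Appendix A proves part (a), and Appendix C proves part (b).

For fixed $s$ and $\delta=1/N$, both $D$ and $D'$ are $O(\sqrt{N\log N})$, uniformly over the distributions. For other values of $s$, part (b) at the next larger integer odds gives an upper bound.

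The lower bound has a short explanation. Truthfulness makes a user's price independent of his cost. The size of the population makes success nearly independent of most users' costs. Part (b) says that, at integer odds, these are asymptotically the only obstacles.

### 2.4 The Checksum Mechanism

Each triple in (1) has its own variable $Z$. A mechanism needs a single success event shared by all users, although no price may depend on its recipient's report. It must also respect the budget in every realization, whereas (1) controls only two averages. The following lemma addresses both difficulties.

Let $G=\{0\}\subset\mathbb Z_m$ if $s=1/m$. Let $G=\mathbb Z_m\setminus\{0\}$ if $s=1-1/m$ and $m\ge3$. In both cases $|G|=sm$.

**Lemma 1 (Price Tables).** *Let $s$ and $G$ be as above, and take an $(F,s)$-admissible triple with values $a,b^0,b^1$. There is a random pair of functions $t:\mathbb Z_m\to\mathcal P$ and $h:[0,1]\to\mathbb Z_m$, independent of $C$, such that the prices $T^y=t(h(C)+y)$ satisfy*

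$$P(C\le T^y)\ge a\quad\text{and}\quad\mathbb E\,w(C,T^y)=b^1\qquad\text{for every }y\in G,$$

$$\mathbb E\,w(C,T^y)=b^0\qquad\text{for every }y\notin G.$$

Appendix B contains the proof. The mechanism has two stages.

**Stage I (Announcement).** The master chooses nearly optimal triples in (1). He draws $(t_i,h_i)$ from Lemma 1 independently for each user, and an independent uniform $\xi\in\mathbb Z_m$. He announces these and the budget $R$.

**Stage II (Collaboration).** The users report their costs. For each user $j$ and each $y\in\mathbb Z_m$, put

$$w_j^y=w\big(c_j,\ t_j(h_j(c_j)+y)\big).$$

User $i$ is offered

$$T_i=\begin{cases}t_i\Big(\xi-\sum_{j\ne i}h_j(c_j)\Big),&\text{if }\max_y\sum_{j\ne i}w_j^y\le R-1,\\[2pt]-1,&\text{otherwise.}\end{cases}\tag{2}$$

This price does not depend on $c_i$. Yet its first case equals $t_i(h_i(c_i)+\sigma)$, where the *checksum*

$$\sigma=\xi-\sum_j h_j(c_j)$$

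is the same for every user. Thus all users face their success prices together when $\sigma\in G$, and their failure prices together otherwise.

## 3 Collaborations in Large Populations

In Sections 3.1 and 3.2, the costs share a distribution function $F$ that is continuous and strictly increasing on $[0,1]$, with $F(0)=0$. The threshold is $n_0=\lceil\alpha N\rceil$ for a fixed $\alpha\in(0,1)$.

The *reward rate* of a class of schemes at $s\in(0,1)$ is the infimum of those $r$ for which the class contains schemes with budget $rN$ and success probability at least $s-o(1)$ as $N\to\infty$. We write $r^*(s)$ for the rate of truthful mechanisms. Two reference values are

$$L=\int_0^\alpha F^{-1}(u)\,du,\qquad M=M(\alpha)=\min\{\mathbb E[TF(T)]:\ \mathbb E F(T)\ge\alpha\},$$

where $T$ ranges over random prices in $[0,1]$.

Here $L$ is the bare cost of the cheapest users, and $M$ is the cost of recruiting by posted prices. The minimum exists by compactness. Mixing prices shows that $M(\cdot)$ is convex, hence continuous on $(0,1)$. If $uF^{-1}(u)$ is convex, then $M=\alpha F^{-1}(\alpha)$.

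### 3.1 Collaboration under Bayesian Incentives

A *Bayesian scheme* is any game, together with a Bayes–Nash equilibrium, in which total payments never exceed $R$ and every type of every user has a nonnegative expected payoff.

**Theorem 2 (Benchmarks).** *Under the assumptions of this section, fix $s\in(0,1)$.*

*(a) Bayesian schemes that pay nothing when the collaboration fails have reward rate exactly $M$.*

*(b) Bayesian schemes that may pay after a failure, and in which every realized equilibrium payoff is nonnegative, have reward rate at least $\max(L,sM)$. Equality holds if $M=\alpha F^{-1}(\alpha)$.*

Appendix D contains the proof.

Part (a) covers Models (A) and (B) of [1] when users privately know their costs. With budget $rN$ and $r<M$, their success probability tends to zero in every equilibrium.

### 3.2 Collaboration under Dominant Strategies

Let $\rho(\alpha,s)$ be the infimum of $\max(b^0,b^1)$ over $(F,s)$-admissible triples with $a\ge\alpha$.

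**Theorem 3 (Truthful Reward Rate).** *Under the assumptions of this section:*

*(a) $r^*(s)\ge\rho(\alpha,s)$ for every $s\in(0,1)$, with equality at integer odds.*

*(b) $\max(L,sM)\le r^*(s)<M$ for every $s\in(0,1)$.*

*(c) $r^*(s)=L+O(s)$ as $s\to0$.*

Appendix E contains the proof.

Consequently, a truthful mechanism with budget $rN$ can succeed with probability bounded away from zero if $r>L$, and cannot if $r<L$. A master who knows every cost and pays no rent has the same boundary $L$.

**Theorem 4 (Uniform Costs).** *Let $F$ be uniform on $[0,1]$, so that $L=\alpha^2/2$ and $M=\alpha^2$. For every integer $m\ge2$,*

$$r^*(s)=\frac{1+s}{2}\,\alpha^2\qquad\text{if } s=\frac1m,$$

$$r^*(s)=\frac{3s}{1+2s}\,\alpha^2\qquad\text{if } s=1-\frac1m\ \text{ and }\ \alpha\le\frac34.$$

Appendix F contains the proof.

The first value is the cost of the best list of $m$ prices for a master who can observe the costs. The table lists the optimal rates in units of $\alpha^2$, for $\alpha\le3/4$.

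| Success probability $s$ | 1/10 | 1/3 | 1/2 | 2/3 | 9/10 |
|---|---|---|---|---|---|
| Payment only on success | 1 | 1 | 1 | 1 | 1 |
| Truthful mechanisms | 11/20 | 2/3 | 3/4 | 6/7 | 27/28 |
| Bayesian schemes of Theorem 2(b) | 1/2 | 1/2 | 1/2 | 2/3 | 9/10 |

**Observation 1.** The saving concerns the budget that the master must hold. It does not lower his expected spending per success, which remains at least $(M-o(1))N$ by (5) in Appendix D. The mechanism therefore helps a master who values the service above its posted-price cost but cannot commit that amount.

### 3.3 Collaboration at Other Odds

One might expect a better rounding method to extend Theorem 1(b) to every $s$. No such method exists.

**Proposition 1.** *Let the costs be independent and uniform on $\{0,1\}$, and let $n_0=N$. Fix $s\in(1/2,2/3)$, and put $\beta=1-1/(2s)$. Then*

$$\Lambda(N,s)\le\Big(\frac12+\beta\Big)N,$$

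*whereas truthful mechanisms with success probability at least $s-o(1)$ need*

$$R\ge\Big(\frac12+\frac{\sqrt\beta}{2}-o(1)\Big)N.$$

Appendix G contains the proof.

Since $0<\beta<1/4$, the gap is linear in $N$. The two expressions meet at $s=1/2$ and $s=2/3$, which are consecutive integer odds. The obstruction involves two users at a time, so (1) cannot detect it.

## 4 Conclusion

We determined the minimum reward for truthful threshold collaboration at integer odds, up to lower-order terms, for arbitrary independent costs in $[0,1]$. The optimum is attained by pricing each user through a checksum of the other reports. In the large i.i.d. populations of Section 3, any linear saving over posted prices requires payments after a failure.

The exact value between consecutive integer odds remains open. Proposition 1 shows that it requires constraints involving several users. We have also considered only individual deviations, and it would be useful to know how much of the saving survives collusion.

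## Appendix A: Proof of Theorem 1(a)

We first record the standard bound on influence. For any event $S$, let $g_i(c)=P(S\mid C_i=c)$. The variable $g_i(C_i)-P(S)$ is the orthogonal projection of $\mathbf 1_S-P(S)$ onto the mean-zero functions of $C_i$. These subspaces are mutually orthogonal, so Bessel's inequality gives $\sum_i\operatorname{Var}g_i(C_i)\le1/4$. By Cauchy–Schwarz,

$$\sum_i\mathbb E\,|g_i(C_i)-P(S)|\le\sqrt N/2.\tag{3}$$

Take a truthful mechanism with budget $R$ and success probability at least $s-\delta$. We may assume $R\le N$. Using an independent coin, choose an event $S$ contained in the success event with $P(S)=s-\delta$.

Let $\nu_i$ be the law of $T_i$, and let $z_i(c,t)=P(S\mid C_i=c,T_i=t)$. Since $T_i$ is independent of $C_i$, we may take $g_i(c)=\int z_i(c,t)\,\nu_i(dt)$. Define

$$\tilde z_i(c,t)=\begin{cases}\dfrac{s}{g_i(c)}\,z_i(c,t),&g_i(c)\ge s,\\[8pt]1-\dfrac{1-s}{1-g_i(c)}\,\big(1-z_i(c,t)\big),&g_i(c)<s.\end{cases}$$

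Then $0\le\tilde z_i\le1$, and $\int\tilde z_i(c,t)\,\nu_i(dt)=s$ for every $c$. Draw $Z_i$ with $P(Z_i=1\mid C_i,T_i)=\tilde z_i(C_i,T_i)$. The triple $(C_i,T_i,Z_i)$ is admissible.

For fixed $c$, the difference $\tilde z_i-z_i$ has a constant sign. Hence $\int|\tilde z_i-z_i|\,d\nu_i=|g_i(c)-s|$. By (3), every measurable $\phi$ with values in $[0,1]$ satisfies

$$\Big|\sum_i\mathbb E[Z_i\,\phi(C_i,T_i)]-\mathbb E\Big[\mathbf 1_S\sum_i\phi(C_i,T_i)\Big]\Big|\le\eta,\qquad\eta:=\frac{\sqrt N}{2}+\delta N.$$

The same bound holds with $1-Z_i$ and $1-\mathbf 1_S$. Apply these bounds to $\phi=\mathbf 1_{\{c\le t\}}$ and to $\phi=w$. At least $n_0$ users collaborate on $S$, and payments never exceed $R$. Therefore

$$s\sum_i a_i\ge(s-\delta)n_0-\eta,$$

$$s\sum_i b_i^1\le sR+\eta,\qquad(1-s)\sum_i b_i^0\le(1-s+\delta)R+\eta.$$

Since $n_0,R\le N$, we obtain $\sum_i a_i\ge n_0-D$ and $\sum_i b_i^z\le R+D$ for both $z$. Thus $\Lambda(n_0-D,s)\le R+D$. ∎

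## Appendix B: Proof of Lemma 1

### B.1 Replacing the success event by an interval

For $u\in[0,1)$, let $\tau(u)=\inf\{t:P(T\le t)>u\}$ be the quantile function of $T$. Put $\gamma(c)=P(T<c)$. Then $\tau(u)\ge c$ if and only if $u\ge\gamma(c)$.

Let $z(c,u)=P(Z=1\mid C=c,T=\tau(u))$. Admissibility gives $\int_0^1z(c,u)\,du=s$ for $F$-almost every $c$. Set $z=s$ for the remaining $c$. Define

$$x(c)=\int_{\gamma(c)}^1z(c,u)\,du.$$

We have

$$\mathbb E\,x(C)=sa,\qquad\mathbb E\int_0^1z(C,u)\,w(C,\tau(u))\,du=sb^1.$$

Also $x(c)\le1-\gamma(c)$ and $0\le s-x(c)\le\gamma(c)$. Hence $v_0(c):=\gamma(c)+x(c)-s$ lies in $[0,1-s]$. For $\lambda\in[0,1]$, set

$$v_\lambda(c)=(1-\lambda)v_0(c)+\lambda(1-s),\qquad W_\lambda(c)=[v_\lambda(c),v_\lambda(c)+s),$$

$$B(\lambda)=\mathbb E\int_{W_\lambda(C)}w(C,\tau(u))\,du.$$

The function $u\mapsto w(c,\tau(u))$ is nondecreasing and vanishes below $\gamma(c)$. We use this at both endpoints.

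- The part of $W_0(c)$ at or above $\gamma(c)$ is $[\gamma(c),\gamma(c)+x(c))$. This places the mass $x(c)$ as low as possible, so $B(0)\le sb^1$.
- The interval $W_1(c)=[1-s,1)$ places the mass $s$ as high as possible, so $B(1)\ge sb^1$.

Since $B$ is continuous, some $\lambda$ has $B(\lambda)=sb^1$. Fix it, and write $W=W_\lambda$. Moving an interval upward cannot reduce its overlap with $[\gamma(c),1)$. Together with $\mathbb E\,w(C,T)=sb^1+(1-s)b^0$, this gives

$$\begin{aligned}
\mathbb E\int_{W(C)}\mathbf 1_{\{C\le\tau(u)\}}\,du&\ge sa,\\
\mathbb E\int_{W(C)}w(C,\tau(u))\,du&=sb^1,\\
\mathbb E\int_{[0,1)\setminus W(C)}w(C,\tau(u))\,du&=(1-s)b^0.
\end{aligned}\tag{4}$$

### B.2 Constructing the tables

Draw $\theta$ uniformly from $[0,1/m)$, independently of $C$. Let $u_j=\theta+(j-1)/m$ for $j=1,\dots,m$. The half-open interval $W(c)$ has length $s$, so it contains exactly $sm$ of these points.

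Exactly one index $e(c)$ is therefore exceptional. If $G=\{0\}$, it is the only index whose point lies inside $W(c)$. Otherwise it is the only index whose point lies outside $W(c)$.

Draw an independent uniform bijection $\pi:\{1,\dots,m\}\to\mathbb Z_m$, and define

$$t(\pi(j))=\tau(u_j),\qquad h(c)=\pi(e(c)).$$

Then $T^y=\tau(u_J)$ with $J=\pi^{-1}(\pi(e(C))+y)$.

Condition on $C$ and $\theta$. If $y=0$, then $J=e(C)$. If $y\ne0$, then $J$ is uniform on the other $m-1$ indices. So $u_J$ is uniform among the points inside $W(C)$ when $y\in G$, and uniform among the points outside it when $y\notin G$.

For every bounded measurable $\phi$, we have $\mathbb E\sum_j\phi(u_j)=m\int_0^1\phi$. Averaging over $\theta$ thus shows that, given $C$, the point $u_J$ is uniform on $W(C)$ when $y\in G$. It is uniform on $[0,1)\setminus W(C)$ otherwise. The lemma now follows from (4). ∎

## Appendix C: Proof of Theorem 1(b)

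Let $k=\min(N,n_0+D')$ and $R=\Lambda(k,s)+D'+2$. Choose admissible triples with $\sum_i a_i\ge k$ and $\sum_i b_i^z\le\Lambda(k,s)+1$ for both $z$. Run the mechanism of Section 2.4.

*Truthfulness.* The quantity $w_j^y$ depends only on $c_j$ and the seed. Hence the price in (2) does not depend on $c_i$.

*Budget.* Fix any reports and any seed. If every user falls under the second case of (2), nothing is paid. Otherwise some user $i$ falls under the first case. Each user $j$ receives either $0$ or $w_j^\sigma$, so the total is at most

$$w_i^\sigma+\sum_{j\ne i}w_j^\sigma\le1+(R-1)=R.$$

*Success probability.* Write $T_j^y=t_j(h_j(C_j)+y)$. Let $\mathcal E$ be the event that

$$\sum_jw_j^y\le R-1\quad\text{for all }y\in\mathbb Z_m,\qquad\sum_j\mathbf 1_{\{C_j\le T_j^y\}}\ge n_0\quad\text{for all }y\in G.$$

For fixed $y$, each sum has $N$ independent terms in $[0,1]$. By Lemma 1, the payment sums have mean at most $R-1-D'$, and the participation sums have mean at least $k$.

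If $k=N$, the participation conditions hold almost surely. Every other condition fails only if a sum deviates from its mean by more than $D'$ in a specified direction. Hoeffding's inequality bounds this probability by $e^{-2D'^2/N}=\delta/(2m)$. There are at most $2m$ conditions, so $P(\mathcal E)\ge1-\delta$.

On $\mathcal E$, every user $j$ is offered $T_j^\sigma$. The collaboration therefore succeeds on $\mathcal E\cap\{\sigma\in G\}$. Since $\xi$ is uniform and independent of everything else, $P(\sigma\in G)=s$. The success probability is at least $s-\delta$.

*Determinism.* Truthfulness and the budget hold for every seed. Some seed has success probability at least the average, and we fix that seed. ∎

## Appendix D: Proof of Theorem 2

### D.1 Lower bounds

Consider a Bayesian scheme with success event $S$ and $q=P(S)\ge s-o(1)$. Let $X_i(c)$ be the probability that user $i$ performs the work when his cost is $c$. By Myerson's lemma [9], $X_i$ is nonincreasing. Since type $1$ has a nonnegative payoff, the same lemma shows that type $c$ receives in expectation at least

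$$cX_i(c)+\int_c^1X_i(v)\,dv.$$

Choose a random price $Q_i\in[0,1]$ with $P(Q_i\ge c)=X_i(c)$ for all but countably many $c$. Let $\tau_i$ be its quantile function. Outside that countable set, the displayed expression equals $\mathbb E\,w(c,Q_i)$. Thus user $i$ receives in expectation at least

$$\mathbb E[Q_iF(Q_i)]\ \ge\ \int_{1-q}^1\tau_i(u)F(\tau_i(u))\,du.$$

With $g_i$ as in (3),

$$\begin{aligned}
P(S\text{ and }i\text{ works})&\le\mathbb E\min\big(X_i(C_i),q\big)+\mathbb E|g_i(C_i)-q|\\
&=\int_{1-q}^1F(\tau_i(u))\,du+\mathbb E|g_i(C_i)-q|.
\end{aligned}$$

The left sides sum to at least $q\alpha N$. Let $Q=\tau_I(U)$, where $I$ is a uniform user and $U$ is independently uniform on $[1-q,1)$. By (3), $\mathbb EF(Q)\ge\alpha-1/(2q\sqrt N)$. The definition and continuity of $M(\cdot)$ give

$$\mathbb E[\text{total payment}]\ \ge\ qN\,\mathbb E[QF(Q)]\ \ge\ qN\,(M-o(1)).\tag{5}$$

In part (a), the left side is at most $qR$, so the rate is at least $M$. In part (b), it is at most $R$, so the rate is at least $sM$.

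In part (b), a success also costs at least the sum of the $n_0$ smallest costs. This sum, divided by $N$, converges to $L$ in probability. Since $q$ is bounded away from zero, the rate is at least $L$.

### D.2 Upper bounds

For part (a), post independent prices drawn from a law attaining $M(\alpha+\varepsilon)$, and set $R=(M(\alpha+\varepsilon)+\varepsilon)N$. Hire the accepting users at their prices if there are at least $n_0$ of them and the prices sum to at most $R$. Otherwise hire nobody. Accepting exactly the prices that cover one's cost is dominant. Success has probability $1-o(1)$ by the law of large numbers. Let $\varepsilon\to0$.

For part (b), take $p$ slightly above $F^{-1}(\alpha)$. Put

$$L'=\mathbb E[C\mathbf 1_{\{C\le p\}}],\qquad M'=pF(p),\qquad r'=\max(L',sM').$$

Choose $\lambda\in[0,1]$ with $L'+\lambda(M'-L')=r'$. After the reports, toss a coin that shows heads with probability $s$. Users reporting more than $p$ neither work nor receive anything. A user reporting $c\le p$ is treated as follows.

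- On heads, he works and receives $c+\lambda(p-c)$.
- On tails, he does not work and receives $s(1-\lambda)(p-c)/(1-s)$.

Every report $c\le p$ gives expected payment $sp$ and work probability $s$. Truthful reporting is therefore optimal, and its realized payoff is nonnegative. The mean payment per user is $r'$ on heads. On tails it is $s(M'-r')/(1-s)\le r'$.

Set $R=(r'+\varepsilon)N$. No payment exceeds $K=1/(1-s)$. Exclude user $i$ entirely if the other users' tentative payments exceed $R-K$ on either side of the coin. This test ignores his report, and it enforces the budget as in Appendix C. With probability $1-o(1)$, nobody is excluded and at least $n_0$ users have cost at most $p$. Finally let $p\downarrow F^{-1}(\alpha)$ and $\varepsilon\to0$. ∎

## Appendix E: Proof of Theorem 3

*Part (a).* A mixture of $(F,s)$-admissible laws is admissible, and $a,b^0,b^1$ are linear under mixing. Hence $\Lambda(k,s)=N\rho(k/N,s)$. Also $\rho(\cdot,s)$ is convex, and so continuous on $(0,1)$.

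Apply Theorem 1(a) with a small fixed $\delta$, let $N\to\infty$, and then let $\delta\to0$. This gives $r^*(s)\ge\rho(\alpha,s)$. At integer odds, Theorem 1(b) with $\delta=1/N$ gives the reverse inequality.

For the remaining parts we construct triples from *price lists*. Take prices $p_1,\dots,p_m$, and for each cost $c$ a set $A(c)$ of $sm$ indices. These may be random, independently of $C$. For an independent uniform index $J$, the triple

$$\big(C,\ p_J,\ \mathbf 1_{\{J\in A(C)\}}\big)\tag{6}$$

is admissible.

*Part (b).* The lower bound follows from Theorem 2(b). Since $r^*$ is nondecreasing, it suffices to prove the upper bound for $s=1-1/m$.

Let the random price $Q$ attain $M$. Take $p_1=Q/2$ and $p_2=\dots=p_m=Q$. Let $A(c)$ omit index $m$ if $c\le Q/2$, and omit index $1$ otherwise. With $\kappa=\mathbb E[QF(Q/2)]$, the triple (6) has

$$a=\mathbb EF(Q)\ge\alpha,\qquad b^1=M-\frac{\kappa}{2(m-1)},\qquad b^0=\kappa.$$

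We have $0<\kappa<M$, because $P(Q>0)>0$ and $F$ is strictly increasing. Part (a) now gives $r^*(s)<M$.

*Part (c).* Let $s=1/m$, with $m$ so large that $\ell=\lfloor(m-1)L\rfloor\ge1$. Note that $\ell<m$. Take $p_j=jF^{-1}(\alpha)/\ell$ for $j\le\ell$, and $p_j=-1$ for $j>\ell$. Let $A(c)$ consist of the least $j$ with $p_j\ge c$, or of $m$ if there is none. Then

$$a=\alpha,\qquad b^1\le L+\frac1\ell,\qquad b^0\le\frac{\ell}{m-1}\le L.$$

So $L\le r^*(1/m)\le L+O(1/m)$. Monotonicity extends the bound to all small $s$. ∎

## Appendix F: Proof of Theorem 4

By Theorem 3(a), it suffices to compute $\rho(\alpha,s)$.

Suppose that disjoint sets of costs, of measures $x_1,\dots,x_d$, accept prices $p_1\le\dots\le p_d$ respectively. If $x_j>0$, the first $j$ sets lie in $[0,p_j]$, so $p_j\ge x_1+\dots+x_j$. With $x=\sum_jx_j$, this gives

$$\sum_jp_jx_j\ \ge\ \frac12\Big(x^2+\sum_jx_j^2\Big)\ \ge\ \frac{d+1}{2d}\,x^2.\tag{7}$$

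Take any admissible triple with $a\ge\alpha$, and apply Appendix B. For fixed $\theta$, let $p_j=\tau(u_j)$. Let $x_j$ be the measure of $\{c:u_j\in W(c),\ c\le p_j\}$. By (4),

$$\mathbb E\sum_jx_j\ge sm\,\alpha,\qquad\mathbb E\sum_jp_jx_j=sm\,b^1.\tag{8}$$

*The case $s=1/m$.* The $m$ sets are disjoint. By (7), (8) and Jensen's inequality, $b^1\ge\frac{m+1}{2m}\alpha^2$.

To attain this value, use (6) with $p_j=j\alpha/m$. Let $A(c)$ consist of the least $j$ with $p_j\ge c$, or of $m$ if there is none. Then $a=\alpha$ and

$$b^1=\frac\alpha m\sum_jp_j=\frac{m+1}{2m}\alpha^2.$$

The unconditional mean payment is $\frac1m\sum_jp_j^2\le b^1$, so $b^0\le b^1$.

*The case $s=1-1/m$.* Since $W(c)$ is an interval, the point it omits is $u_1$ or $u_m$. The sets for $j=1$ and $j=m$ are therefore disjoint. Apply (7) to this pair, and separately to each other index. Cauchy–Schwarz gives

$$\sum_jp_jx_j\ \ge\ \frac34(x_1+x_m)^2+\sum_{j=2}^{m-1}x_j^2\ \ge\ \frac{\big(\sum_jx_j\big)^2}{4/3+(m-2)}.$$

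By (8) and Jensen's inequality,

$$b^1\ge\frac{3(m-1)}{3m-2}\,\alpha^2=\frac{3s}{1+2s}\,\alpha^2.$$

To attain this value, let $y=3(m-1)\alpha/(3m-2)$, so that $y\le\alpha\le3/4$. Take $p_1=2y/3$, $p_m=4y/3\le1$, and $p_j=y$ for all other $j$. Let $A(c)$ omit $m$ if $c\le2y/3$, and omit $1$ otherwise. Then

$$a=\frac{(m-2/3)y}{m-1}=\alpha,\qquad b^1=\frac{(m-2/3)y^2}{m-1}=\alpha y,\qquad b^0=\frac89y^2\le\alpha y.\qquad∎$$

## Appendix G: Proof of Proposition 1

*The value of the program.* Let $T=1$ with probability $s$ and $T=0$ otherwise, independently of $C$. If $C=1$, set $Z=T$. If $C=T=0$, set $Z=1$. If $C=0$ and $T=1$, set $Z=1$ with probability $(2s-1)/s$. This triple is admissible, with $a=1$, $b^1=1/2+\beta$ and $b^0=1/2$.

*The lower bound.* Suppose that $R\le(1+\eta)N/2$ along a sequence of values of $N$, for a fixed $\eta\ge0$. It suffices to show that $\eta^2\ge\beta$.

Fix a seed whose success probability is $q\ge s-o(1)$. Let $S\subseteq\{0,1\}^N$ be its set of successful profiles. Write $|x|$ for the number of ones in $x$, and $\mathbf e_i$ for the $i$th unit vector.

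Suppose that $x_i=0$ and $x+\mathbf e_i\in S$. User $i$ collaborates at cost $1$ in the latter profile, so his price is $1$ in both profiles. Every $x\in S$ therefore satisfies

$$|x|+\#\{i:x_i=0,\ x+\mathbf e_i\in S\}\le R.$$

In particular, if $x\in S$ and $\big||x|-N/2\big|\le N^{2/3}+1$, then

$$\frac{\#\{i:x_i=0,\ x+\mathbf e_i\in S\}}{N-|x|}\le\eta+o(1).\tag{9}$$

Draw $x$ uniformly subject to $\big||x|-N/2\big|\le N^{2/3}$, a condition of probability $1-o(1)$. Then draw distinct $i,j$ uniformly from its zero coordinates.

The laws of $|x|$ and $|x|+1$ differ by $o(1)$ in total variation. By symmetry among the coordinates, $x$ and $x+\mathbf e_i$ are each uniform on the cube up to $o(1)$. For the same reason, the pairs

$$(x,\ x+\mathbf e_i)\qquad\text{and}\qquad(x+\mathbf e_j,\ x+\mathbf e_j+\mathbf e_i)$$

have the same law up to $o(1)$.

Let $u$ be the probability that both points of the first pair are in $S$, and $v$ the probability that neither is. Then

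$$2q-1=u-v+o(1),$$

and (9) gives $u\le\eta q+o(1)$.

Condition on $x$ and $i$ such that both points of the first pair are in $S$. Apply (9) to each of them. Each point of the second pair then lies in $S$ with probability at most $\eta+o(1)$. Both lie outside $S$ with probability at least $1-2\eta-o(1)$, so

$$v\ge(1-2\eta)u-o(1).$$

Combining these estimates gives $2q-1\le2\eta u+o(1)\le2\eta^2q+o(1)$. Since $q\ge s-o(1)$, we conclude that $\eta^2\ge1-1/(2s)=\beta$. ∎
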